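# Minimax deconvolution of multivariate distribution functions: water-filling rates on anisotropic Nikol'skii classes, and adaptation without loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a $d$-variate distribution function under additive ordinary smooth noise of orders $\beta_1,\dots,\beta_d$, when the signal density has anisotropic Nikol'skii smoothness $\alpha_1,\dots,\alpha_d$. The minimax rate is $n^{-1/(2\beta_*+1)}$, where $\beta_*=\frac12+\sum_j(\beta_j-\beta_*)_+/\alpha_j$, with a logarithmic factor if and only if some $\beta_j$ equals $\beta_*$. Once two noise orders exceed $1/2$, this is faster by a power of $n$ than the rate announced by Scricciolo (2026). The unweighted $L^1$-risk used there is infinite for $d\ge2$. We therefore treat weighted losses and, under moment conditions, a global loss that equals the unweighted one whenever the latter is finite. A data-driven estimator attains the minimax risk up to a constant. This holds for all parameters on $L^2$-type classes, and outside a null set of parameters on $L^1$-type classes.

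## 1. Introduction

Suppose that we observe
$$Y_i=X_i+\varepsilon_i\in\mathbb R^d,\qquad i=1,\dots,n.$$
The signals $X_i$ are i.i.d. with unknown density $f$ and distribution function $F$. The errors are i.i.d., independent of the signals, and have a known law. Their coordinates are independent, and the $j$-th characteristic function decays like $|t|^{-\beta_j}$. We ask how well $F$ can be estimated in integrated loss when $f$ has smoothness $\alpha_j$ in direction $j$.

Scricciolo (2026, Theorems 4.3 and 5.1) announced that the minimax $L^1(\mathbb R^d)$-risk is $n^{-r_0}$ up to logarithms, where
$$r_0=\frac12\Big[1+\sum_{j=1}^d\frac{(\beta_j-\frac12)_+}{\alpha_j+1}\Big]^{-1}.\tag{1}$$
For $d\ge2$, both the loss and the exponent have to be changed. Two distribution functions with different marginals are at infinite $L^1(\mathbb R^d)$-distance, so this minimax risk is infinite (Proposition 2.2). With an integrable weight, the upper bound $n^{-r_0}$ becomes valid, but it is not optimal in general.

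To describe the optimal rate, let $\beta_*\ge\frac12$ be the unique solution of the water-filling equation
$$\beta_*=\frac12+\sum_{j=1}^d\frac{(\beta_j-\beta_*)_+}{\alpha_j},\qquad\text{and put}\qquad r=\frac1{2\beta_*+1}.\tag{2}$$
We obtain the following results.

(i) *The minimax rate.* If no $\beta_j$ equals $\beta_*$, the weighted $L^1$ minimax risk over Scricciolo's class is of exact order $n^{-r}$ (Theorem 7.2). We have $r>r_0$ whenever two of the $\beta_j$ exceed $\frac12$ (Section 6).

(ii) *Logarithmic factors.* If some $\beta_j$ equals $\beta_*$, a logarithmic factor is unavoidable. We find its exact power when $\beta_*=\frac12$, and for all parameters on $L^2$-type classes. On the $L^1$-type class with $\beta_j=\beta_*>\frac12$ for some $j$, we only bound the power from both sides.

(iii) *Adaptation.* One estimator attains these upper bounds simultaneously for all smoothness vectors and radii. It requires no moments and no differentiability of the noise characteristic function (Section 7).

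(iv) *A global loss.* Under moment conditions, the same rate holds for an unweighted loss that extends the $L^1(\mathbb R^d)$-distance (Section 8).

(v) *Wasserstein distance.* The $W_1$-rate is polynomially slower when two of the $\beta_j$ exceed $\beta_*$. This gives a negative answer to the question at the end of Scricciolo (2026) (Section 8).

In one dimension, distribution function deconvolution was studied by Fan (1991), Hall and Lahiri (2008), and Dattner, Goldenshluger and Juditsky (2011). For the $L^1$-loss, the closest works are Dedecker, Fischer and Michel (2015), without smoothness, and Rousseau and Scricciolo (2024), with smoothness. From the former we borrow the separation of low and high frequencies and the final projection onto distribution functions. Anisotropic deconvolution of the density is treated by Comte and Lacour (2013), Rebelles (2016), and Lepski and Willer (2019). We know of no earlier work containing the exponent (2).

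Our estimator keeps a non-rectangular set of dyadic frequency blocks. This idea comes from hyperbolic cross approximation; see Dũng, Temlyakov and Ullrich (2018). Under mixed smoothness it gives dimension-free rates in functional deconvolution (Benhaddou, Pensky and Picard, 2013). Here no mixed smoothness is assumed. It is supplied by the $d$ integrations that lead from $f$ to $F$, and its interaction with the directional smoothness of $f$ produces (2). The selection rule is of the type introduced by Goldenshluger and Lepski (2011). The lower bound combines Assouad's hypercube, the $\chi^2$ computation of Fan (1991), and the fourth-moment argument behind Khintchine's inequality.

Section 2 gives the assumptions and Section 3 the estimators. Sections 4 and 5 contain the upper and lower bounds, and Section 6 discusses the exponent. Section 7 treats adaptation and states the main theorem. Section 8 treats the global and Wasserstein losses. All proofs are in the Supplement.

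### 1.1. Notation

Let $[d]=\{1,\dots,d\}$ and $\mathbb N=\{1,2,\dots\}$. For $k\in\mathbb N_0^d$, write $|k|=\sum_jk_j$. The subvector of $x$ indexed by $J$ is $x_J$. The Fourier transform is $\mathcal F[g](t)=\int e^{\mathrm i\langle t,x\rangle}g(x)\,dx$, and its support is called the spectrum of $g$. Throughout, $n\ge2$ and $N=\lceil\log_2n\rceil$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the density within a given class.

With $\beta_*$ and $r$ as in (2), put
$$b_j=\beta_j-\tfrac12,\qquad \lambda_j=\frac{(\beta_j-\beta_*)_+}{\alpha_j},\qquad \theta=\sum_j\lambda_j=\beta_*-\tfrac12,$$
so that $2r(1+\theta)=1$. The sets of *active* and *critical* coordinates are
$$S=\{j:\beta_j>\beta_*\},\qquad T=\{j:\beta_j=\beta_*\},\qquad \tau=\#T.$$
Define
$$\rho_n=n^{-r}(\log n)^{\kappa},\qquad \bar\rho_n=n^{-r}(\log n)^{\tau(1-r)},\qquad
\kappa=\begin{cases}0,&\tau=0,\\ r\big(\tau+\sum_{j:\alpha_j\notin\mathbb N}\lambda_j\big),&\tau\ge1.\end{cases}$$
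We call $(\alpha,\beta)$ *regular* if $\tau=0$ or $\beta_*=\frac12$. In that case $\rho_n=\bar\rho_n$.

## 2. Assumptions on the noise, the signal and the loss

### 2.1. The noise

Let $\mu_j$ be the law of the $j$-th error coordinate and $\varphi_j$ its characteristic function. Let $\beta_j\ge0$ and $s\in\mathbb N$.

- **(E1)** The error coordinates are independent.
- **(E2.1)** $|\varphi_j(t)|\ge c(1+|t|)^{-\beta_j}$ for all $j,t$.
- **(E2.2)** $|\varphi_j(t)|\le C(1+|t|)^{-\beta_j}$ for all $j,t$.
- **(E3$_s$)** Each $1/\varphi_j$ is of class $C^s$, and its derivatives of orders $1,\dots,s$ are bounded by $C(1+|t|)^{\beta_j}$.

Scricciolo (2026) uses these conditions with $s=2$. Laplace and gamma errors satisfy them for every $s$.

### 2.2. The signal density

For $1\le q\le2$, let
$$\|g\|_{(q)}=\int_{\mathbb R^d}\|g\|_{L^q(z+[0,1]^d)}\,dz.$$
This norm is translation invariant, nondecreasing in $q$, and multiplicative on tensor products. For $q=1$ it is the $L^1(\mathbb R^d)$-norm.

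**Definition 2.1.** Let $\alpha\in(0,\infty)^d$, $L>1$ and $m_j=\lceil\alpha_j\rceil-1$. The class $\mathcal N_q(\alpha,L)$ consists of the probability densities whose weak derivatives satisfy, for all $j\in[d]$ and $u\in\mathbb R$,
$$\|\partial_j^if\|_{(q)}\le L\quad(0\le i\le m_j),\qquad \|\partial_j^{m_j}f(\cdot+ue_j)-\partial_j^{m_j}f\|_{(q)}\le L|u|^{\alpha_j-m_j}.$$

Thus $\mathcal N_1(\alpha,L)$ is the class of Scricciolo (2026), and it contains the others. For densities supported in a fixed bounded set, $\mathcal N_2$ agrees with the usual $L^2$-based class up to a change of radius.

### 2.3. The loss

A weight $w$ is *admissible* if
$$c\mathbf 1_Q(x)\le w(x)\le\prod_j\bar w(x_j)$$
for some cube $Q=\prod_jQ_j$ and some bounded, even, integrable $\bar w$ that is nonincreasing on $[0,\infty)$. We use the losses $L^p(w)$, $1\le p\le2$.

We also use a loss without weights. For $x\in\mathbb R^J$, let $O(x)$ be the orthant at $x$ pointing away from the origin. Its $j$-th side is $(-\infty,x_j]$ if $x_j<0$, and $(x_j,\infty)$ otherwise. For probability measures $\pi,\pi'$ with marginals $\pi_J,\pi_J'$ and distribution functions $F,F'$, put
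$$\mathcal D(F,F')=\sum_{\emptyset\ne J\subset[d]}\int_{\mathbb R^J}\big|\pi_J(O(x))-\pi'_J(O(x))\big|\,dx.$$
For $d=1$ this is $\|F-F'\|_{L^1(\mathbb R)}$.

**Proposition 2.2 (The unweighted loss).** *Let $d\ge2$.*

*(a) If $\|F-F'\|_{L^1(\mathbb R^d)}<\infty$, then all proper marginals of $\pi$ and $\pi'$ agree, and $\mathcal D(F,F')=\|F-F'\|_{L^1(\mathbb R^d)}$.*

*(b) There are two Gaussian densities in $\mathcal N_1(\alpha,L)$ such that, for every $n$, every estimator has infinite $L^1(\mathbb R^d)$-risk at one of them.*

Hence Theorem 4.3 of Scricciolo (2026) cannot hold as stated for $d\ge2$. The proof of its bias bound writes an increment of $F$ in one coordinate as a line integral of $f$, which is valid only for $d=1$. The lower bound in that paper does not conflict with our faster rates: it concerns the unweighted loss, with no uniform moment bound.

### 2.4. The kernel and an auxiliary weight

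Let $K$ be a real even Schwartz function with $\mathcal F[K]=1$ on $[-1,1]$ and spectrum in $[-2,2]$. Put
$$\Phi(x)=\int_{-\infty}^xK,\qquad \Psi(x)=\Phi(x)-\Phi(x/2),\qquad \Psi_0=\Phi,\qquad \Psi_\ell=\Psi(2^\ell\,\cdot)\quad(\ell\ge1).$$
For $\ell\ge1$, $\Psi_\ell$ is a Schwartz function with spectrum in $B_\ell=\{2^{\ell-1}\le|t|\le2^{\ell+1}\}$.

Fix a bounded probability density $W_0$ with spectrum in $[-1,1]$ such that $w\le CW$, where $W(x)=\prod_jW_0(x_j)$. To obtain one, convolve $\bar w((|\cdot|-1)_+)$ with the Fejér density and normalize. From now on, $\|\cdot\|_p$ denotes the norm of $L^p(W)$. It is nondecreasing in $p$.

## 3. Block estimators of the distribution function

For $k\in\mathbb N_0^d$, let $F_k=(\Psi_{k_1}\otimes\dots\otimes\Psi_{k_d})*f$. Define
$$G_{j,0}(x)=\int_{-\infty}^x\mathcal F^{-1}\big[\mathcal F[K]/\varphi_j\big],\qquad G_{j,\ell}=\mathcal F^{-1}\big[\mathcal F[\Psi_\ell]/\varphi_j\big]\quad(\ell\ge1),$$
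and
$$G_k=\bigotimes_jG_{j,k_j},\qquad \widehat F_k(x)=\frac1n\sum_{i=1}^nG_k(x-Y_i).$$
Let $\mathcal K=\{0,\dots,N\}^d$. For $\Lambda\subset\mathcal K$, put $\widehat F_\Lambda=\sum_{k\in\Lambda}\widehat F_k$ and $F_\Lambda=\sum_{k\in\Lambda}F_k$.

**Proposition 3.1.** *Under (E1) and (E2.1), the $G_k$ are well defined, real and bounded, and $\mathsf E\widehat F_k=F_k$. There is a constant $C_0$, depending only on the noise, $K$ and $\|W_0\|_\infty$, such that*
$$\sup_y\|G_k(\cdot-y)\|_2\le C_02^{\langle b,k\rangle}.\tag{3}$$
*Moreover, $\|F-F_{\mathcal K}\|_2\le Cn^{-1/2}$. For every finite signed measure $\pi$ and every $A\subset\mathcal K$,*
$$\Big\|\sum_{k\in A}G_k*\pi\Big\|_2^2\le5^d\sum_{k\in A}\|G_k*\pi\|_2^2.\tag{4}$$

The noise levels of a block and of a set of blocks are
$$\sigma_k=C_0n^{-1/2}2^{\langle b,k\rangle},\qquad V(A)=5^{1+d/2}\Big(\sum_{k\in A}\sigma_k^2\Big)^{1/2}.$$

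## 4. Risk upper bound

In this section we assume (E1), (E2.1), $1\le p\le q\le2$ and $f\in\mathcal N_q(\alpha,L)$. We treat the bias first and then the stochastic error.

**Proposition 4.1 (Size of the blocks).** *For all $j$ and $k$,*
$$\|F_k\|_q\le C2^{-|k|-\alpha_jk_j}.\tag{5}$$
*If $q=2$, then also*
$$\sum_{k\in\mathcal K}4^{|k|+\alpha_jk_j}\|F_k\|_2^2\le\begin{cases}C,&\alpha_j\in\mathbb N,\\ CN,&\alpha_j\notin\mathbb N.\end{cases}\tag{6}$$

**Proposition 4.2 (Stochastic error).** *There is a random variable $Z\ge0$ with $\mathsf EZ\le Cn^{-1/2}$ such that, simultaneously for all $A\subset\mathcal K$,*
$$\|\widehat F_A-F_A\|_2\le V(A)+Z.\tag{7}$$

The risk of $\widehat F_\Lambda$ is therefore at most $\mathcal B(\Lambda)+V(\Lambda)+Cn^{-1/2}$, where
$$\mathcal B(\Lambda)=\max_{A\subset\mathcal K\setminus\Lambda}\|F_A\|_p.$$
Put $\mathcal R_n(f)=\min_{\Lambda\subset\mathcal K}\{\mathcal B(\Lambda)+V(\Lambda)\}$.

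**Theorem 4.3 (Upper bound).** *Uniformly over $\mathcal N_q(\alpha,L)$, we have $\mathcal R_n(f)\lesssim\bar\rho_n$. If $q=2$, then $\mathcal R_n(f)\lesssim\rho_n$.*

**Remark.** If $\Lambda=\prod_j\{0,\dots,\ell_j\}$, then $\widehat F_\Lambda$ is the integrated kernel estimator with bandwidths $h_j=2^{-\ell_j}$. Up to logarithms, the bound above becomes
$$\sum_jh_j^{\alpha_j+1}+n^{-1/2}\prod_jh_j^{-(b_j)_+},$$
whose optimization gives (1). The bias of such a box comes from blocks near the axes, while its variance comes from the far corner. By (5), that corner carries very little signal. Our gain comes from discarding it.

## 5. Minimax lower bound

**Theorem 5.1 (Lower bound).** *Assume (E1), (E2.2) and (E3$_s$) for some $s\ge1$. For every cube $Q$,*
$$\inf_{\widehat F}\ \sup_{f\in\mathcal N_2(\alpha,L)}\mathsf E\|\widehat F-F\|_{L^1(Q)}\gtrsim\rho_n.$$
*The bound remains true when the supremum is restricted to densities with $f(x)\le C\prod_j(1+x_j^2)^{-s}$, for a suitable constant $C$.*

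The theorem concerns the smallest of our classes and the weakest of our losses, so it applies to all of them. When $\tau=0$, one frequency block suffices in the proof. When $\tau\ge1$, about $(\log n)^\tau$ blocks are equally hard to estimate, and we perturb all of them at once.

## 6. Structure of the rate exponent

**Proposition 6.1.** *We have*
$$r=\min_{J\subset[d]}\ \frac{1+\sum_{j\in J}1/\alpha_j}{2+\sum_{j\in J}(2\beta_j+1)/\alpha_j},\tag{8}$$
*and the minimum is attained at $J=S$. Furthermore $r\ge r_0$, with strict inequality if and only if at least two of the $\beta_j$ exceed $\frac12$.*

Thus $r$ is a weighted harmonic mean of $\frac12$ and the numbers $1/(2\beta_j+1)$, $j\in S$. It stays away from zero as $d$ grows, provided the noise orders stay bounded. A coordinate affects the exponent only if its noise order exceeds $\beta_*$. Unlike the fixed threshold $\frac12$ in (1), this threshold rises with the difficulty of the other coordinates.

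By (8), $\beta_*$ is a function of $(\alpha_S,\beta_S)$. The non-regular parameters therefore lie in finitely many hypersurfaces. If all $\beta_j$ are equal, then $(\alpha,\beta)$ is regular for every $\alpha$.

### 6.1. Examples

If $\alpha_j\equiv\alpha$ and $\beta_j\equiv\beta>\frac12$, then
$$r=\frac{\alpha+d}{2\alpha+d(2\beta+1)},\qquad r_0=\frac{\alpha+1}{2\alpha+2+d(2\beta-1)}.$$
For Laplace errors ($\beta=2$) and $\alpha=2$, the exponents are as follows.

| $d$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $r_0$ | 1/3 | 1/4 | 1/7 | 1/12 | 0 |
| $r$ | 1/3 | 2/7 | 7/29 | 2/9 | 1/5 |

Next take $\alpha=(1,1)$, with a Laplace error in the first coordinate and an exponential error in the second. Then $\beta=(2,1)$, $\beta_*=5/4$ and $r=2/7$, whereas $r_0=1/4$. The second coordinate does not affect the rate, although $\beta_2>\frac12$.

Finally, if all $\beta_j\le\frac12$ and exactly $\tau$ of them equal $\frac12$, the exact rate is $n^{-1/2}(\log n)^{\tau/2}$.

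## 7. Adaptive estimation through an oracle inequality

Define an empirical version of the bias, and select a set of blocks, by
$$\widehat{\mathcal B}(\Lambda)=\max_{A\subset\mathcal K\setminus\Lambda}\big\{\|\widehat F_A\|_p-V(A)\big\},\qquad \widehat\Lambda\in\arg\min_{\Lambda\subset\mathcal K}\big\{\widehat{\mathcal B}(\Lambda)+V(\Lambda)\big\}.$$
Fix a sequence of distribution functions that is $L^p(W)$-dense among all distribution functions. Let $\widehat F^*$ be its first member whose distance to $\widehat F_{\widehat\Lambda}$ is within $n^{-1/2}$ of the infimum. This estimator does not use $\alpha$, $L$ or $q$. We make no claim about its computational cost.

**Theorem 7.1 (Oracle inequality).** *Whenever (7) holds,*
$$\|\widehat F_{\widehat\Lambda}-F\|_p\le3\mathcal R_n(f)+3Z+Cn^{-1/2}.$$

**Theorem 7.2 (Main theorem).** *Assume (E1), (E2.1), (E2.2) and (E3$_1$). Let $w$ be admissible and $1\le p\le q\le2$. For every $\alpha\in(0,\infty)^d$ and $L>1$,*
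$$\rho_n\lesssim\inf_{\widehat F}\sup_{f\in\mathcal N_q(\alpha,L)}\mathsf E\|\widehat F-F\|_{L^p(w)}\le\sup_{f\in\mathcal N_q(\alpha,L)}\mathsf E\|\widehat F^*-F\|_{L^p(w)}\lesssim\bar\rho_n.$$
*If $(\alpha,\beta)$ is regular, or if $q=2$, both risks are of exact order $\rho_n$. The upper bounds require only (E1) and (E2.1).*

## 8. The global loss and the 1-Wasserstein distance

Put $\Pi(x)=\prod_j(1+|x_j|)$ and
$$\mathcal M=\{f\in\mathcal N_1(\alpha,L):\ \mathsf E\,\Pi(X_1)^\nu\le M\}.$$
In this section we assume (E1), (E2.1), (E2.2) and (E3$_s$), with $2<\nu<2s-1$. We also assume that each error coordinate has a finite moment of order $\nu$.

**Theorem 8.1 (Global loss).** *Let $2<\gamma<\nu$. There is a distribution function estimator $\widetilde F$, depending only on the noise and on $\gamma,\nu,M$, with the following property. For all $L>1$ and all $\alpha$ with $2\beta_*+1<\gamma$,*
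$$\sup_{f\in\mathcal M}\mathsf E\,\mathcal D(\widetilde F,F)\lesssim\bar\rho_n.$$
*If $M$ is large enough, the minimax $\mathcal D$-risk over $\mathcal M$ is at least $c\rho_n$. It is then of exact order $\rho_n$ for regular parameters with $2\beta_*+1<\nu$.*

In dimension one, $\mathcal D$ equals $W_1$. In higher dimension their minimax rates can differ.

**Proposition 8.2.** *If $\#S\ge2$ and $M$ is large enough, the minimax $W_1$-risk over $\mathcal M$ is at least $cn^{-r'}$, where*
$$r'=r\,\frac{1+\max_{j\in S}1/\alpha_j}{1+\sum_{j\in S}1/\alpha_j}<r.$$

We leave open the exact logarithmic factor for $q<2$ at non-regular parameters, and the $\mathcal D$-rate when $\nu\le2\beta_*+1$.

---

# Supplement

## S1. Proofs for the loss and the block estimators

**Proof of Proposition 2.2.** (a) Fix $j$. For almost every value of the other coordinates, $F-F'$ is integrable in $x_j$. Its limit as $x_j\to+\infty$ must then vanish. This limit is the difference of the marginal distribution functions with coordinate $j$ removed, so these marginals agree by right-continuity. By inclusion–exclusion, $\pi(O(x))$ equals $\pm F(x)$ plus terms that involve only proper marginals. The identity follows.

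(b) Take an isotropic Gaussian density with large variance and a nontrivial translate of it. Both lie in $\mathcal N_1(\alpha,L)$. By (a), their distribution functions are at infinite distance, so every estimate is at infinite distance from at least one of them. The two laws of the sample have positive densities and are thus equivalent. Under one of them, the loss is therefore infinite with positive probability. ∎

**Proof of Proposition 3.1.** Wiener's lemma states that if $g\in L^1(\mathbb R)$ and $\mathcal F[g]$ has no zero on a compact set, then $1/\mathcal F[g]$ agrees on that set with the Fourier transform of an integrable function. Apply it to $g=\mu_j*2K(2\,\cdot)$, whose transform equals $\varphi_j$ on $[-2,2]$. It shows that $\mathcal F^{-1}[\mathcal F[K]/\varphi_j]$ is integrable, so $G_{j,0}$ is bounded. For $\ell\ge1$, (E2.1) and Plancherel's identity give
$$\|\mathcal F[G_{j,\ell}]\|_\infty\le C2^{(\beta_j-1)\ell},\qquad\|G_{j,\ell}\|_{L^2(\mathbb R)}\le C2^{b_j\ell}.\tag{S1}$$
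Since $W_0$ is a bounded density, (3) follows. The kernels are real by Hermitian symmetry. By construction $G_{j,\ell}*\mu_j=\Psi_\ell$ for all $\ell\ge0$, so (E1) gives $\mathsf E\widehat F_k=F_k$.

By telescoping, $F_{\mathcal K}(x)=\int\prod_j\Phi(2^N(x_j-y_j))f(y)\,dy$. With $\Phi^\sharp=\Phi-\mathbf 1_{[0,\infty)}\in L^2(\mathbb R)$,
$$\Big|\prod_j\Phi(2^N(x_j-y_j))-\prod_j\mathbf 1\{y_j\le x_j\}\Big|\le C\sum_j|\Phi^\sharp(2^N(x_j-y_j))|.$$
The right side has $L^2(W)$-norm at most $C2^{-N/2}$, uniformly in $y$. Hence $\|F-F_{\mathcal K}\|_2\le Cn^{-1/2}$.

Let $\ell'\ge\ell+3$. The function $G_{j,\ell}(\cdot-y)W_0\in L^2(\mathbb R)$ has spectrum in $\{|t|\le2^{\ell+1}+1\}$. This includes $\ell=0$, because the bounded function $G_{j,0}$ has distributional spectrum in $[-2,2]$. That set is disjoint from $B_{\ell'}$, so
$$\int G_{j,\ell}(x-y)\,G_{j,\ell'}(x-y')\,W_0(x)\,dx=0\qquad\text{for all }y,y'.$$
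By Fubini's theorem, $G_k*\pi$ and $G_{k'}*\pi$ are orthogonal in $L^2(W)$ unless $\|k-k'\|_\infty\le2$. Each $k$ has at most $5^d$ such neighbours, which proves (4). ∎

## S2. Proofs for the upper bound

**Proof of Proposition 4.1.** The block $k=0$ is bounded. Let $k\ne0$ and $I=\{j:k_j\ge1\}$. For fixed $x_{I^c}$, put
$$h(y_I)=\int\prod_{j\notin I}\Phi(x_j-y_j)\,f(y)\,dy_{I^c}.$$
Then $F_k(\cdot,x_{I^c})=(\bigotimes_{j\in I}\Psi_{k_j})*h$.

For any $g$, write $g=\int g\,\mathbf 1_{z+[0,1]^d}\,dz$. The inequalities of Minkowski and Hölder then give
$$\Big\|\int|g|\,dy_{I^c}\Big\|_{L^q(\mathbb R^I)}\le\|g\|_{(q)}.$$
The map $f\mapsto h$ commutes with translations and derivatives in the directions of $I$. Hence $h$ satisfies the inequalities of Definition 2.1 in $L^q(\mathbb R^I)$, with radius $CL$, uniformly in $x_{I^c}$. It suffices to prove the bounds in $L^q(\mathbb R^I)$, since $W_0$ is bounded and integrates to one.

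Let $j\in I$. All moments of $\Psi$ vanish, and the Taylor remainder of order $m_j$ of $h(\cdot-ue_j)$ has $L^q$-norm at most $C|u|^{\alpha_j}$. Convolving $h$ with $\Psi_{k_j}$ in direction $j$ therefore gives a function of norm at most
$$C\int|\Psi(2^{k_j}u)|\,|u|^{\alpha_j}\,du\le C2^{-(1+\alpha_j)k_j}.$$
By Young's inequality, each other direction $i\in I$ contributes a factor $C2^{-k_i}$. For $j\notin I$, Young's inequality alone suffices. This proves (5).

Now let $q=2$. We have $4^\ell|\mathcal F[\Psi_\ell]|^2\le C\mathbf 1_{B_\ell}$, and the sets $B_\ell$ have bounded overlap. Consider the part of the sum (6) over indices with support $I$. If $j\notin I$, it is at most $C\|h\|^2_{L^2}$. If $j\in I$, it is at most
$$C\sum_{\ell=1}^N4^{\alpha_j\ell}\int_{\{t_j\in B_\ell\}}|\mathcal F[h]|^2.$$
The smoothness condition gives
$$\int|t_j|^{2m_j}|e^{\mathrm iut_j}-1|^2|\mathcal F[h](t)|^2\,dt\le C|u|^{2(\alpha_j-m_j)}.$$
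Taking $u=2^{-\ell}$ shows that each of the $N$ terms is bounded. If $\alpha_j\in\mathbb N$, divide by $u^2$ and let $u\to0$. Fatou's lemma gives $\int|t_j|^{2\alpha_j}|\mathcal F[h]|^2\le C$, so the whole sum is bounded. ∎

The next lemma is a form of Talagrand's inequality.

**Lemma S2.1.** *Let $U,U_1,\dots,U_n$ be i.i.d. in a separable Hilbert space, and let $v=\sup_{\|u\|\le1}\mathsf E\langle u,U\rangle^2$. Suppose that a vector $g$ and numbers $\sigma,x>0$ satisfy*
$$\mathsf E\|U\|^2\le n\sigma^2,\qquad\|\mathsf EU-g\|\le\sigma,\qquad\|U\|\le\frac{n\sigma}{3x},\qquad v\le\frac{n\sigma^2}{2x}.$$
*Then $\xi=n^{-1}\sum_iU_i-g$ satisfies $\mathsf E[\|\xi\|\mathbf 1\{\|\xi\|>5\sigma\}]\le\sqrt2\,\sigma e^{-x/2}$.*

*Proof.* Let $\zeta=\|\sum_i(U_i-\mathsf EU)\|$ and $H=n\sigma/(3x)$. Then $\zeta$ is the supremum of an empirical process over a countable class of centred functions, bounded by $2H$ and with variances at most $v$. By Bousquet (2002), with probability at least $1-e^{-x}$,
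$$\zeta\le\mathsf E\zeta+\sqrt{2x(nv+4H\mathsf E\zeta)}+\tfrac23Hx\le2\mathsf E\zeta+\sqrt{2xnv}+3Hx\le4n\sigma.$$
Thus $\mathsf P(\|\xi\|>5\sigma)\le e^{-x}$. Since $\mathsf E\|\xi\|^2\le2\sigma^2$, the Cauchy–Schwarz inequality concludes the proof. ∎

**Proof of Proposition 4.2.** Put $\xi_k=\widehat F_k-F_k$ and
$$Z=5^{d/2}\sum_{k\in\mathcal K}\|\xi_k\|_2\,\mathbf 1\{\|\xi_k\|_2>5\sigma_k\}.\tag{S2}$$
Then (7) follows from (4), applied to the difference between the empirical and true laws of $Y_1$.

Let $U=G_k(\cdot-Y_1)\in L^2(W)$, and let $v_k$ be the quantity $v$ of Lemma S2.1. We claim that
$$v_k\le C4^{\langle b,k\rangle}2^{-\delta\|k\|_\infty},\qquad\delta=\tfrac14\min(1,\alpha_1,\dots,\alpha_d).\tag{S3}$$
For $k=0$ this follows from (3), so let $k\ne0$. Put $U'=G_k(\cdot-Y_2)$. The operator norm of $\mathsf E[U\otimes U]$ is at most its Hilbert–Schmidt norm, so $v_k^2\le\mathsf E\langle U,U'\rangle^2$. Here $\langle U,U'\rangle=\prod_i\Xi_i(Y_{1,i},Y_{2,i})$, where
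$$\Xi_i(y,y')=\int G_{i,k_i}(x-y)\,G_{i,k_i}(x-y')\,W_0(x)\,dx,\qquad|\Xi_i|\le C4^{b_ik_i}.$$
Choose $j$ with $k_j=\|k\|_\infty$. As a function of $y$, $\Xi_j$ is a convolution, so (S1) gives
$$\int\Xi_j(y,y')^2\,dy\le\|\mathcal F[G_{j,k_j}]\|_\infty^2\,\|G_{j,k_j}(\cdot-y')W_0\|_{L^2(\mathbb R)}^2\le C16^{b_jk_j}2^{-k_j}.$$
A shift by $u$ changes the density of $Y_{1,j}$ by at most $L|u|^{\alpha_j\wedge1}$ in $L^1$. Its moving average over a window of length $u$ is bounded by $1/u$ and lies within $Lu^{\alpha_j\wedge1}$ of it in $L^1$. Therefore
$$\mathsf E\,\Xi_j^2\le C16^{b_jk_j}\big(2^{-k_j}/u+Lu^{\alpha_j\wedge1}\big).$$
The choice $u=2^{-k_j/2}$ proves (S3).

By (3) and (S3), Lemma S2.1 applies with $g=F_k$, $\sigma=\sigma_k$ and $x=c\min(2^{\delta\|k\|_\infty},\sqrt n)$. Hence
$$\mathsf EZ\le Cn^{-1/2}\sum_{k\in\mathcal K}2^{\langle b,k\rangle}\big(e^{-c2^{\delta\|k\|_\infty}}+e^{-c\sqrt n}\big)\le Cn^{-1/2}.$$
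Indeed, the first series converges over $\mathbb N_0^d$, and $\sum_{k\in\mathcal K}2^{\langle b,k\rangle}$ grows at most polynomially in $n$. ∎

Equation (2) enters the upper bound through the next lemma.

**Lemma S2.2.** *Suppose $S\ne\emptyset$. Let $m\in\{1,2\}$, $\vartheta>0$ and $D_j\ge0$ for $j\in S$. Fix $k_T$. Summing over the remaining coordinates of $k\in\mathbb N_0^d$,*
$$\sum\min\Big\{\vartheta\sigma_k,\ \min_{j\in S}D_j2^{-|k|-\alpha_jk_j}\Big\}^m\le C\Big[(\vartheta^2/n)^r\prod_{j\in S}D_j^{2r\lambda_j}\Big]^m,$$
*where $C$ does not depend on $k_T$, $\vartheta$ or the $D_j$.*

*Proof.* We may assume that all $D_j>0$. Fix all coordinates outside $S$, and regard
$$l_0=\log_2(\vartheta\sigma_k),\qquad l_j=\log_2D_j-|k|-\alpha_jk_j\quad(j\in S)$$
as affine functions of $k_S\in\mathbb R^S$. The weights $2r$ and $2r\lambda_j$, $j\in S$, are positive and sum to one. In the mean
$$\bar l=2r\,l_0+\sum_{j\in S}2r\lambda_jl_j,$$
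the coefficient of $k_i$, $i\in S$, is $2r(b_i-\theta-\alpha_i\lambda_i)=0$. So $\bar l$ does not depend on $k_S$, and
$$2^{\bar l}=C_0^{2r}(\vartheta^2/n)^r\prod_{j\in S}D_j^{2r\lambda_j}\prod_{j\notin S\cup T}2^{-2r(\beta_*-\beta_j)k_j}.$$

The matrix $\mathbf 1\mathbf 1^\top+\operatorname{diag}(\alpha_S)$ is invertible. Hence there is a unique $x^*\in\mathbb R^S$ with $l_j(x^*)=\bar l$ for all $j\in S$, and then $l_0(x^*)=\bar l$ too. For $x\ne x^*$, the numbers $l_i(x)-\bar l$, $i\in S\cup\{0\}$, are linear in $x-x^*$, are not all zero, and have weighted mean zero. Their minimum is therefore negative. By homogeneity and compactness,
$$\min_il_i(x)\le\bar l-c\|x-x^*\|,$$
with $c>0$ depending only on $\alpha,\beta$. The sum over $k_S$ is thus at most $C2^{m\bar l}$. The remaining sums, over $j\notin S\cup T$, are geometric. ∎

**Proof of Theorem 4.3.** If $S=\emptyset$, then $r=\frac12$ and all $b_j\le0$. Take $\Lambda=\mathcal K$. Then $\mathcal B(\Lambda)=0$ and $V(\Lambda)\lesssim(N^\tau/n)^{1/2}\asymp\rho_n=\bar\rho_n$.

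Let $S\ne\emptyset$. Put
$$\vartheta=N^{-\tau/2},\qquad a_k=\min_{j\in S}2^{-|k|-\alpha_jk_j},\qquad\Lambda=\{k\in\mathcal K:\vartheta\sigma_k\le a_k\}.$$
There are $(N+1)^\tau$ values of $k_T$. By (5) and Lemma S2.2 with $D_j=1$,
$$\mathcal B(\Lambda)\lesssim\sum_{k\in\mathcal K\setminus\Lambda}a_k\lesssim N^\tau(\vartheta^2/n)^r,\qquad V(\Lambda)\lesssim\vartheta^{-1}N^{\tau/2}(\vartheta^2/n)^r.$$
Both bounds are of order $\bar\rho_n$.

It remains to treat $q=2$ with $S\ne\emptyset$ and $\tau\ge1$. Take $\Lambda=\{k\in\mathcal K:\sigma_k\le\|F_k\|_2\}$. By (4),
$$\mathcal R_n(f)^2\lesssim\sum_{k\in\mathcal K}\min(\sigma_k,\|F_k\|_2)^2.$$
Let $D_j(k_T)^2$ be the part of the sum (6) with the given $k_T$. Then $\|F_k\|_2\le D_j(k_T)2^{-|k|-\alpha_jk_j}$. Apply Lemma S2.2 with $\vartheta=1$, and then Hölder's inequality with weights $2r$ and $2r\lambda_j$:
$$\mathcal R_n(f)^2\lesssim n^{-2r}\sum_{k_T}\prod_{j\in S}\big(D_j(k_T)^2\big)^{2r\lambda_j}\le n^{-2r}(N+1)^{2r\tau}\prod_{j\in S}\Big(\sum_{k_T}D_j(k_T)^2\Big)^{2r\lambda_j}.$$
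By (6), the right side is at most $Cn^{-2r}N^{2\kappa}$. ∎

## S3. Proof of the lower bound

*The base density.* Let $h$ be the density proportional to $(1+x^2)^{-s}$. Put $h_R=R^{-1}h(\cdot/R)$ and $f^\circ(x)=\prod_jh_R(x_j)$. In one dimension, $\|g\|_{(2)}\le\|g\|_{L^1}+\|g'\|_{L^1}$. For $R\ge1$ it follows that
$$\|h_R\|_{(2)}\le1+C/R,\qquad\|h_R^{(i)}\|_{(2)}\le C_iR^{-i},$$
and
$$\|h_R^{(m_j)}(\cdot+u)-h_R^{(m_j)}\|_{(2)}\le CR^{-m_j}\min(1,|u|/R)\le CR^{-\alpha_j}|u|^{\alpha_j-m_j}.$$
Fix $R$ so large that $f^\circ\in\mathcal N_2(\alpha,(1+L)/2)$. Restricting $\mu_j$ to a bounded interval of positive mass shows that
$$(h_R*\mu_j)(x)\ge c(1+x^2)^{-s}.\tag{S4}$$

*The perturbations.* Let $\psi$ be a real orthonormal wavelet supported in $[0,z_0]$, $z_0\in\mathbb N$. We take it with $\max_j\lceil\alpha_j\rceil+2$ continuous derivatives and at least $\max_j\beta_j+s$ vanishing moments (Daubechies, 1992). Put
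$$\mathcal Z_{j,\ell}=\{z\in z_0\mathbb Z:\ 2^{-\ell}[z,z+z_0]\subset Q_j\}.$$
Choose $\ell_0\ge1$ such that $\#\mathcal Z_{j,\ell}\asymp2^\ell$ for all $j$ and all $\ell\ge\ell_0$.

We use the following standard fact. If $\zeta\in C^1$ has compact support and mean zero, then
$$\Big\|\sum_{\ell,z}c_{\ell,z}2^{\ell/2}\zeta(2^\ell\cdot-z)\Big\|_{L^2(\mathbb R)}^2\le C\sum_{\ell,z}c_{\ell,z}^2.\tag{S5}$$
To see this, let $g_\ell$ be the part at level $\ell$ and $c_\ell$ its coefficient vector. The derivative of $g_\ell$ has norm at most $C2^\ell\|c_\ell\|$, and its primitive has norm at most $C2^{-\ell}\|c_\ell\|$. Integration by parts gives $|\langle g_\ell,g_{\ell'}\rangle|\le C2^{-|\ell-\ell'|}\|c_\ell\|\|c_{\ell'}\|$, and (S5) follows. Applied one variable at a time, (S5) extends to tensor products.

**Lemma S3.1.** *Let $\emptyset\ne J\subset[d]$ and $a>0$. Let $\Gamma$ be a nonempty finite set of indices $k$ with $k_j\ge\ell_0$ for $j\in J$ and $k_j=0$ otherwise. Put*
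$$u_{j,\ell}^2=a^2\sum_{k\in\Gamma:\,k_j=\ell}4^{|k|+\alpha_j\ell}.$$
*Suppose that, for a constant $C_1$:*

*(a) $a\sum_{k\in\Gamma}2^{|k|}\le C_1$;*

*(b) for each $j\in J$, $\sum_\ell u_{j,\ell}^2\le C_1$ if $\alpha_j\in\mathbb N$, and $\sup_\ell u_{j,\ell}^2\le C_1$ otherwise;*

*(c) $a\le C_1n^{-1/2}2^{\langle b,k\rangle}$ for all $k\in\Gamma$.*

*Then the minimax $L^1(Q)$-risk over $\{f\in\mathcal N_2(\alpha,L):f\le\frac32f^\circ\}$ is at least $c\,a\sqrt{\#\Gamma}$, where $c>0$ does not depend on $n$, $a$ or $\Gamma$.*

*Proof.* Let $\iota=(k,z)$ range over $k\in\Gamma$ and $z\in\prod_{j\in J}\mathcal Z_{j,k_j}$. Let $H_R$ and $F^\circ$ be the distribution functions of $h_R$ and $f^\circ$. For signs $\omega_\iota\in\{-1,1\}$ and a small constant $\epsilon>0$, define
$$\chi_\iota(x)=\prod_{j\in J}\psi(2^{k_j}x_j-z_j)\prod_{j\notin J}H_R(x_j),\qquad F^\omega=F^\circ+\epsilon a\sum_\iota\omega_\iota\chi_\iota.$$
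The mixed derivative of $F^\omega$ is
$$f^\omega=f^\circ+g(x_J)\prod_{j\notin J}h_R(x_j),\qquad g=\epsilon a\sum_\iota\omega_\iota2^{|k|}\prod_{j\in J}\psi'(2^{k_j}x_j-z_j).$$

*Membership in the class.* The function $g$ has integral zero and is supported in $\prod_{j\in J}Q_j$. By (a), $\|g\|_\infty\le C\epsilon$. For small $\epsilon$, $f^\omega$ is therefore a density with $\frac12f^\circ\le f^\omega\le\frac32f^\circ$.

Fix $j\in J$, and let $g_\ell$ be the part of $g$ with $k_j=\ell$. By (S5),
$$\|\partial_j^ig_\ell\|_{L^2}\le C\epsilon\,u_{j,\ell}\,2^{(i-\alpha_j)\ell},\qquad0\le i\le m_j+1.$$
Summing over $\ell$ gives $\|\partial_j^ig\|_{L^2}\le C\epsilon$ for $i\le m_j$. If $\alpha_j\notin\mathbb N$, then
$$\|\partial_j^{m_j}g(\cdot+ue_j)-\partial_j^{m_j}g\|_{L^2}\le C\epsilon\sum_\ell2^{(m_j-\alpha_j)\ell}\min(1,2^\ell|u|)\le C\epsilon|u|^{\alpha_j-m_j}.$$
If $\alpha_j\in\mathbb N$, the same final bound follows from $\|\partial_j^{\alpha_j}g\|_{L^2}^2\le C\epsilon^2\sum_\ell u_{j,\ell}^2$, which is again (S5).

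Each of these functions is supported in at most two translates of a fixed cube. Its $\|\cdot\|_{(2)}$-norm is thus at most a constant times its $L^2$-norm. For $j\notin J$, derivatives and differences fall on $h_R$ and are multiplied by $\|g\|_{(2)}\le C\epsilon$. Hence $f^\omega\in\mathcal N_2(\alpha,L)$ for small $\epsilon$.

*The $\chi^2$-divergence.* Let $\zeta_j=\psi'(2^{k_j}\cdot-z_j)$. Differentiating $\varphi_j=1/(1/\varphi_j)$ and using (E2.2) and (E3$_s$) gives $|\varphi_j^{(i)}(t)|\le C(1+|t|)^{-\beta_j}$ for $i\le s$. The numbers $2^{-k_j}z_j$ are bounded. By (S4) and Plancherel's identity,
$$\int\frac{(\zeta_j*\mu_j)^2}{h_R*\mu_j}\le C\sum_{i\le s}\big\|(\mathcal F[\zeta_j]\varphi_j)^{(i)}\big\|_{L^2}^2\le C2^{-(2\beta_j+1)k_j}\sum_{i\le s}\int\frac{|\mathcal F[\psi']^{(i)}(t)|^2}{|t|^{2\beta_j}}\,dt.$$
The last integrals are finite because of the vanishing moments.

Suppose two sign vectors differ only at $\iota=(k,z)$. Since $f^\omega\ge\frac12f^\circ$, the $\chi^2$-divergence between the corresponding laws of $Y_1$ is at most
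$$C\epsilon^2a^24^{|k|}\prod_{j\in J}2^{-(2\beta_j+1)k_j}=C\epsilon^2a^24^{-\langle b,k\rangle}\le C\epsilon^2/n,$$
by (c). For small $\epsilon$, the two laws of the sample are therefore within $\frac12$ in total variation.

*Separation.* Draw $\omega$ uniformly, and draw the sample under $f^\omega$. Given the sample, draw $\omega'$ from the posterior law of $\omega$, independently of $\omega$. The pairs $(\omega,\text{sample})$ and $(\omega',\text{sample})$ have the same law. By the triangle inequality, the maximal risk of any estimator is at least $\frac12\mathsf E\|\Delta\|_{L^1(Q)}$, where $\Delta=F^\omega-F^{\omega'}$.

The sign $\omega'_\iota$ is a randomized test of $\omega_\iota$ based on the sample. Conditioning on the other coordinates of $\omega$, the total variation bound gives
$$\mathsf P(\omega'_\iota\ne\omega_\iota)\ge\tfrac14.\tag{S6}$$
The $\chi_\iota$ are orthogonal in $L^2(Q)$. Each $k\in\Gamma$ contributes of order $2^{|k|}$ of them, each with squared norm of order $2^{-|k|}$. Hence
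$$\mathsf E\int_Q\Delta^2\ge c\,\epsilon^2a^2\,\#\Gamma.$$
Both $\omega$ and $\omega'$ are uniform, and $\sum_\iota\chi_\iota^2\le C\,\#\Gamma$ pointwise. The fourth moment of a Rademacher sum is at most three times its squared variance, so
$$\mathsf E\int_Q\Delta^4\le C\epsilon^4a^4(\#\Gamma)^2.$$
Hölder's inequality now gives
$$\mathsf E\int_Q|\Delta|\ge\Big(\mathsf E\int_Q\Delta^2\Big)^{3/2}\Big(\mathsf E\int_Q\Delta^4\Big)^{-1/2}\ge c\,\epsilon a\sqrt{\#\Gamma}.\qquad∎$$

**Proof of Theorem 5.1.** We apply Lemma S3.1 for large $n$.

*Case $S=\emptyset$.* Take $a=n^{-1/2}$. If $T=\emptyset$, take $J=\{1\}$ and $\Gamma=\{\ell_0e_1\}$. Conditions (a)–(c) are then immediate. Otherwise take $J=T$, and let $k_T$ range over $\{\ell_0,\dots,\lfloor\eta N\rfloor\}^T$, where $\eta(d+\max_j\alpha_j)<\frac12$. The sums in (a) and (b) tend to zero, and (c) holds because $b_j=0$ on $T$. In both cases $a\sqrt{\#\Gamma}\asymp\rho_n$.

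*Case $S\ne\emptyset$.* Take $J=S\cup T$. For $j\in S$, put
$$D_j=\begin{cases}N^{-(\tau-1)/2},&\tau\ge1\text{ and }\alpha_j\notin\mathbb N,\\ N^{-\tau/2},&\text{otherwise},\end{cases}\qquad a=n^{-r}\prod_{j\in S}D_j^{2r\lambda_j}.$$
Let $d_S=1+\sum_{j\in S}1/\alpha_j$ and $c_*=r/(3d_S)$. Fix $\eta>0$ with $\eta d\le r/2$ and $\eta\max_j\alpha_j<c_*$. For each $k_T\in\{\ell_0,\dots,\lfloor\eta N\rfloor\}^T$, let $x\in\mathbb R^S$ solve
$$\sum_{i\in S}x_i+|k_T|+\alpha_jx_j=\log_2(D_j/a),\qquad j\in S.$$
Set $k_j=\lfloor x_j\rfloor$ for $j\in S$, and $k_j=0$ for $j\notin J$. This defines a set $\Gamma$ with $\#\Gamma\asymp N^\tau$, a single index if $\tau=0$. On $\Gamma$,
$$a\,2^{|k|+\alpha_jk_j}\asymp D_j,\qquad j\in S.\tag{S7}$$
Solving the linear system gives
$$\alpha_jx_j=\frac{rN-|k_T|}{d_S}+O(\log N),\tag{S8}$$
with a remainder that does not depend on $k_T$. Thus $\alpha_jk_j\ge c_*N$ for $j\in S$ and large $n$. By (S7), $a2^{|k|}\le C2^{-c_*N}$. This proves (a), and it proves (b) for $j\in T$.

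Let $j\in S$. If $\tau=0$ or $\alpha_j\in\mathbb N$, then (S7) gives $\sum_\ell u_{j,\ell}^2\lesssim N^\tau D_j^2=1$. In the remaining case, (S8) shows that fixing $k_j$ confines $|k_T|$ to an interval of bounded length. This leaves at most $CN^{\tau-1}$ indices, so $u_{j,\ell}^2\lesssim N^{\tau-1}D_j^2=1$. Hence (b) holds.

Since $k$ vanishes outside $S\cup T$, we have $\langle b,k\rangle=\sum_{j\in S}\lambda_j(|k|+\alpha_jk_j)$. By (S7) and $2r(1+\theta)=1$,
$$2^{\langle b,k\rangle}\asymp a^{-\theta}\prod_{j\in S}D_j^{\lambda_j}=a\sqrt n,$$
which is (c). Finally, $\tau/2-r\tau\theta=r\tau$, so $a\sqrt{\#\Gamma}\asymp n^{-r}N^\kappa\asymp\rho_n$. ∎

## S4. Proofs for the exponent and for adaptation

**Proof of Proposition 6.1.** By (2), $\beta_*\ge\frac12+\sum_{j\in J}(\beta_j-\beta_*)/\alpha_j$ for every $J$, with equality for $J=S$. Solving for $\beta_*$ gives (8).

To compare $r$ with $r_0$, we compare $\theta=\sum_j\lambda_j$ with $\sum_j(b_j)_+/(\alpha_j+1)$. For $j\in S$,
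$$b_j=\alpha_j\lambda_j+\theta\ge(\alpha_j+1)\lambda_j,$$
with equality exactly when $S=\{j\}$. For $j\notin S$, we have $\lambda_j=0\le(b_j)_+/(\alpha_j+1)$, with equality exactly when $b_j\le0$. The set $S$ is contained in $\{j:b_j>0\}$, and it is nonempty whenever that set is. The claim follows. ∎

**Proof of Theorem 7.1.** Fix $\Lambda\subset\mathcal K$. Since $V$ is monotone under inclusion,
$$\begin{aligned}\|\widehat F_{\widehat\Lambda}-\widehat F_\Lambda\|_p&\le\|\widehat F_{\widehat\Lambda\setminus\Lambda}\|_p+\|\widehat F_{\Lambda\setminus\widehat\Lambda}\|_p\\&\le\widehat{\mathcal B}(\Lambda)+V(\widehat\Lambda)+\widehat{\mathcal B}(\widehat\Lambda)+V(\Lambda)\le2\{\widehat{\mathcal B}(\Lambda)+V(\Lambda)\}.\end{aligned}$$
By (7), $\widehat{\mathcal B}(\Lambda)\le\mathcal B(\Lambda)+Z$ and $\|\widehat F_\Lambda-F_{\mathcal K}\|_p\le\mathcal B(\Lambda)+V(\Lambda)+Z$. Add $\|F_{\mathcal K}-F\|_p\le Cn^{-1/2}$ and minimize over $\Lambda$. ∎

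**Proof of Theorem 7.2.** Since $F$ is a distribution function,
$$\|\widehat F^*-F\|_p\le2\|\widehat F_{\widehat\Lambda}-F\|_p+n^{-1/2}.$$
The upper bounds follow from $w\le CW$, Theorem 7.1, Proposition 4.2 and Theorem 4.3. The lower bound follows from Theorem 5.1, because $\mathcal N_2\subset\mathcal N_q$ and $\|\cdot\|_{L^1(Q)}\le C\|\cdot\|_{L^p(w)}$. ∎

## S5. Proofs for the global and Wasserstein losses

**Proof of Theorem 8.1.** We have $\mathcal D(F,F')\ge\|F-F'\|_{L^1([-1,0]^d)}$. Since $\nu<2s-1$, the densities in Theorem 5.1 lie in $\mathcal M$ for large $M$. This gives the lower bound.

For the upper bound, we first estimate $F$ in $L^1((-\infty,0]^d)$. Tile this orthant by the cubes $Q_z=[-1,0]^d-z$, $z\in\mathbb N_0^d$. On $Q_z$, Markov's inequality gives $F\le M\Pi(z)^{-\nu}$. If $\Pi(z)>n$, estimate $F$ by zero on $Q_z$. The total error on these cubes is at most
$$Mn^{-1/2}\sum_z\Pi(z)^{-3/2}\le Cn^{-1/2}.$$

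*Localization.* Now let $\Pi(z)\le n$. Choose $W_0$ to be a Schwartz probability density with spectrum in $[-1,1]$, positive on $[-1,0]$. Take all norms with respect to the weight $W(\cdot+z)$. The constants of Sections S1 and S2 are unaffected by this translation.

For $\ell\ge1$, Plancherel's identity and (E3$_s$) give
$$\int G_{j,\ell}(u)^2(1+|u|)^{2s}\,du\le C4^{b_j\ell},\qquad\int G_{j,0}'(u)^2(1+|u|)^{2s}\,du\le C.$$
By the Cauchy–Schwarz inequality, the second bound implies $G_{j,0}(u)^2\le C(1+u_-)^{1-2s}$, where $u_-=\max(-u,0)$. Also,
$$1+z_j\le(1+|x_j+z_j|)\,\big(1+(x_j-y_j)_-\big)\,(1+|y_j|).$$
Raise this to the power $\nu$ and use the rapid decay of $W_0$. Together with (3), we obtain
$$\|G_k(\cdot-y)\|_2\le C2^{\langle b,k\rangle}\min\{1,\Pi(y)/\Pi(z)\}^{\nu/2}.\tag{S9}$$

*Selection on one cube.* Put $n_z=n\Pi(z)^\gamma$. Define $\mathcal K$, $\sigma_k$ and $V$ with $n_z$ in place of $n$, and with a constant $C_0$ chosen below. Let $\widehat F_k$ be the average of
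$$U_i=G_k(\cdot-Y_i)\,\mathbf 1\{\Pi(Y_i)^\nu\le n\},\qquad i=1,\dots,n.$$
Inequality (7) still holds with $Z$ as in (S2), since (4) applies to any finite signed measure.

Let $M'=M\,\mathsf E\,\Pi(\varepsilon_1)^\nu$, so that $\mathsf E\,\Pi(Y_1)^\nu\le M'$. Write $A_k=2^{\langle b,k\rangle}\Pi(z)^{-\gamma/2}$, so that $\sigma_k=C_0n^{-1/2}A_k$. By (S9), $\|G_k(\cdot-y)\|_2\le CA_k\Pi(y)^{\gamma/2}$. Therefore
$$\mathsf E\|U_1\|_2^2\le CM'A_k^2,\qquad\|\mathsf EU_1-F_k\|_2\le CM'A_kn^{-1/2},\qquad\|U_1\|_2\le CA_kn^{\gamma/(2\nu)}.$$
These constants do not involve $\alpha$ or $L$. Choose $C_0$ so that the first two conditions of Lemma S2.1 hold.

Truncation does not increase $v_k$. By (S3) and (S9),
$$v_k\le C4^{\langle b,k\rangle}\min\{\Pi(z)^{-\nu},2^{-\delta\|k\|_\infty}\}\le CA_k^2\,2^{-\delta(1-\gamma/\nu)\|k\|_\infty}.$$
Lemma S2.1 thus applies with $x=c\min(2^{\delta\|k\|_\infty},\sqrt n)^{1-\gamma/\nu}$. Since $n_z\le n^{1+\gamma}$, the summation in the proof of Proposition 4.2 gives $\mathsf EZ\le Cn_z^{-1/2}$.

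Theorems 4.3 and 7.1 are deterministic statements, valid for every real $n\ge2$. Apply them with $n_z$. The selected estimator satisfies
$$\mathsf E\|\widehat F_{\widehat\Lambda}-F\|_{L^1(Q_z)}\le C\bar\rho_{n_z}\le C\Pi(z)^{-\gamma r}\bar\rho_n.$$
Since $\gamma r>1$, the sum over $z$ is at most $C\bar\rho_n$.

*Other orthants and marginals.* Reflecting coordinates and passing to marginals preserve all assumptions. By (8), a marginal model has exponent at least $r$. If its exponent equals $r$, it has at most $\tau$ critical coordinates. We therefore obtain an estimator of the family $(x\mapsto\pi_J(O(x)))_J$, where $\pi$ is the law of $X_1$, with risk $O(\bar\rho_n)$ in the separable space $\bigoplus_JL^1(\mathbb R^J)$. The distance in this space is $\mathcal D$. Project approximately, as in Section 7, onto a countable dense set of laws with $\int\Pi\,d\pi<\infty$. This gives $\widetilde F$ and at most doubles the error, up to $n^{-1/2}$. ∎

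**Proof of Proposition 8.2.** Use the construction of Lemma S3.1 with $J=S$, $a=n^{-r}$ and the single index $k_j=\lfloor rN/(\alpha_jd_S)\rfloor$, $j\in S$. Then (S7) holds with $D_j=1$, and conditions (a)–(c) follow as before. The densities $f^\omega$ lie in $\mathcal M$ for large $M$.

Consider the test function
$$\zeta(x)=\sum_\iota(\omega_\iota-\omega'_\iota)\prod_{j\in S}\psi'(2^{k_j}x_j-z_j).$$
Its terms have disjoint supports up to boundaries, so its Lipschitz constant is at most $C2^{\max_jk_j}$. Moreover,
$$\int\zeta\,(f^\omega-f^{\omega'})=\epsilon a2^{|k|}\|\zeta\|^2_{L^2(\mathbb R^S)},$$
and $\mathsf E\|\zeta\|^2_{L^2(\mathbb R^S)}\ge c$ by (S6). The Kantorovich–Rubinstein duality gives
$$\mathsf E\,W_1(f^\omega,f^{\omega'})\ge c\,a\,2^{|k|-\max_jk_j}\asymp n^{-r'}.$$
As in Lemma S3.1, half of this quantity bounds the minimax risk from below. ∎
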